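\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\cO}{\mathcal{O}}

\title{A short proof that highly cyclic structure\\ yields a complex eigenpair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Directed networks can contain groups of vertices that are linked mainly in a cyclic order. A theorem of Klymko and Sanders states that a noisy 3-cyclic region gives the stochastic transition matrix an eigenvalue near $e^{2\pi\iota/3}$. We give a short, self-contained proof that uses no perturbation expansion. It works in the maximum norm and rests on one scalar inequality. The same argument removes the size of the region from the leading term, makes the error term explicit, and locates every entry of the eigenvector. We also show by example that the error term has to depend on the unperturbed graph.
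\end{abstract}

\section{Introduction}

A basic task in the study of complex networks is to find groups of vertices that play a common role \cite{Fo}. When edges are directed, such groups need not be dense. They may be distinguished instead by the way edges pass from one group to the next \cite{MV}, and the simplest pattern of this kind is a cycle of three groups.

Klymko and Sanders \cite{KS} proposed to detect this pattern with one complex eigenpair of the stochastic transition matrix. Their main perturbation result \cite[Theorem 5.1]{KS} concerns a 3-cyclic component with $C$ vertices, in a graph to which noise edges are then added. If noise makes up at most a fraction $\eta>0$ of the out-edges of each vertex, the result asserts that some eigenvalue $\lambda_o$ satisfies
\begin{equation}\label{eq:KS}
|\lambda_o-\theta|<2\sqrt[4]{C}\,\eta+\cO\big((2\eta)^2\big),\qquad \theta=e^{2\pi\iota/3}.
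\end{equation}
As they explain after their proof, the implied constant depends on the unperturbed graph. A companion result \cite[Theorem 5.2]{KS} concerns the planar embedding given by the eigenvector.

The argument for (\ref{eq:KS}) in \cite{KS} quotes the first-order expansion of a simple eigenvalue \cite{SS} and then estimates two Euclidean norms. Van Lierde, Chow and Delvenne \cite{VCD} give first-order Euclidean bounds for cycles of any length, with a factor that involves the number of vertices and the stationary distribution. The expansion itself is usually derived from Gershgorin discs, the implicit function theorem or contour integrals \cite{GLO}. Explicit remainder bounds for general matrices can be found in \cite{Al,KK,St}. A separate line of work detects cyclic structure with Hermitian Laplacians \cite{LLPP,VZ}.

In this work we prove (\ref{eq:KS}) directly, in the stronger form
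\[
|\lambda_o-\theta|<2\eta+(20\kappa\eta)^2,
\]
where $\kappa$ is a conditioning constant of the unperturbed graph. The eigenvalue equation, read in the maximum norm, shows that for small $\eta$ no eigenvalue can lie at distance exactly $3\eta$ from $\theta$. The eigenvalue that starts at $\theta$ is therefore trapped as the noise is switched on. The individual devices are classical. Trapping by continuity goes back to Gershgorin's disc theorem (see also \cite{BF,HJ}), and $1/\kappa$ is a version of Stewart's separation \cite{St}. The $1$- and $\infty$-norms are customary in the perturbation theory of stationary distributions \cite{Sc,SW}. Our contribution is to combine these devices at the eigenvalue $\theta$, where they replace both the expansion and the Euclidean estimates.

Section \ref{sec:def} fixes notation, and Section \ref{sec:mot} explains the choice of norm. The whole proof of (\ref{eq:KS}) consists of Lemma \ref{lem:pure} in Section \ref{sec:pure}, followed by Lemma \ref{lem:M} and Theorem \ref{thm:main} in Section \ref{sec:fuzzy}. Section \ref{sec:ex}, on which the proof does not depend, examines the constant $\kappa$. We conclude in Section \ref{sec:conc}.

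\section{Definitions and Notation}\label{sec:def}

A digraph is \emph{3-cyclic} if its vertices split into classes $V_0,V_1,V_2$ so that every edge runs from some $V_l$ to $V_{l+1}$, with indices taken mod 3. This includes the $3k$-cyclic digraphs of \cite{KS}.

Throughout, $G$ is the disjoint union of two strongly connected digraphs with positive out-degrees. The first, $G_c$, is 3-cyclic with classes $V_0,V_1,V_2$ and has $C$ vertices. The second, $G_o$, is not 3-cyclic. We write $A=(a_{ij})$ for the adjacency matrix of $G$, $d_i=\sum_j a_{ij}$ for the out-degrees, and $B=(b_{ij})=(a_{ij}/d_i)$ for the \emph{stochastic transition matrix}.

The graph $\hat G$ is obtained from $G$ by adding \emph{noise edges}. These may be placed anywhere and may carry positive weights. Its matrices and degrees are $\hat A$, $\hat B$ and $\hat d_i$, and we set
\[
M=\hat B-B,\qquad \eta_i=\frac{\hat d_i-d_i}{\hat d_i},\qquad \eta=\max_i\eta_i .
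\]
The symbol $\|\cdot\|$ denotes the maximum norm of a vector and the induced norm of a matrix, which is its largest absolute row sum.

Let $(\pi_i)$ be a stationary distribution of the random walk on $G_c$, extended by zero to $G_o$. Define vectors $\bx$ and $\by$ by
\[
x_i=\begin{cases}\theta^{\,l},& i\in V_l,\\ 0,& i\in G_o,\end{cases}
\qquad\qquad y_i=\pi_i x_i .
\]

The proof uses two textbook facts \cite{HJ}. First, a stochastic matrix has a stationary distribution, that is, a probability vector with $\sum_i\pi_ib_{ij}=\pi_j$ for all $j$. Second, eigenvalues depend continuously on the entries of a matrix, so the distance from $\theta$ to the spectrum $\sigma(X)$ is a continuous function of $X$.

\section{A Motivating Example}\label{sec:mot}

We will see that $\bx$ and $\by$ are right and left eigenvectors of $B$ for $\theta$, with $\by^*\bx=1$. The Euclidean estimate for the first-order displacement of $\theta$ is then $\|\by\|_2\|M\|_2\|\bx\|_2$. It can be far too large.

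\begin{example}[A Bottleneck]\label{ex:bottle}
Let $|V_0|=1$ and $|V_1|=|V_2|=m\ge2$, with all edges from $V_l$ to $V_{l+1}$ present. Add a noise edge from each vertex of $V_1$ to one fixed vertex of $G_o$. Then $C=2m+1$ and $\eta=1/(m+1)$. The vertex in $V_0$ has stationary mass $1/3$, and one column of $M$ contains $m$ entries equal to $\eta$. Hence
\[
\|\bx\|_2=\sqrt C,\qquad \|\by\|_2\ge 1/3,\qquad \|M\|_2\ge\sqrt m\,\eta .
\]
The product is at least $1/3$ for every $m$. Yet $\hat B$ has the eigenvalue $(1-\eta)^{1/3}\theta$, which tends to $\theta$ as $m\to\infty$.
\end{example}

The example also shows that the two estimates used in \cite{KS} do not hold in general. These are $|\by^*\bx|\ge C^{-1/4}\|\bx\|_2\|\by\|_2$ (their Lemma 5.1), which fails here for $C>81$, and $\|M\|_2\le2\eta$, which fails for $m>4$. Both difficulties disappear if $\bx$ and $M$ are measured in the maximum norm and $\by$ in the dual $1$-norm.

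\section{The 3-cyclic case}\label{sec:pure}

We first record what is needed about the graph without noise. Part (b) is the maximum-modulus argument of Perron--Frobenius theory \cite{Wi}, which also appears in \cite[Theorem 4.3]{KS}.

\begin{lemma}\label{lem:pure}
{\rm (a)} $B\bx=\theta\bx$, $\;\by^*B=\theta\by^*$, and $\by^*\bx=\|\by\|_1=\|\bx\|=1$.

{\rm (b)} Every solution of $B\bv=\theta\bv$ is a multiple of $\bx$.
\end{lemma}

\begin{proof}
(a) On every edge $(i,j)$ of $G$ we have $x_j=\theta x_i$, and so $\bar x_i=\theta\bar x_j$. Hence $(B\bx)_i=\theta x_i$ and $(\by^*B)_j=\theta\bar x_j\sum_i\pi_ib_{ij}=\theta\bar y_j$. Both $\by^*\bx$ and $\|\by\|_1$ equal $\sum_i\pi_i=1$, and $\|\bx\|=1$ by definition.

(b) In either component, choose $i$ with $|v_i|$ largest. Then $\theta v_i$ is an average of the values $v_j$ at the out-neighbors of $i$, and these have modulus at most $|v_i|$. So they all equal $\theta v_i$. Repeating this at the out-neighbors, and using strong connectivity, we find that $\bv$ is multiplied by $\theta$ along every edge of the component. On $G_c$ this makes $\bv$ a multiple of $\bx$. On $G_o$ it forces $\bv=0$, since otherwise the three values of $\bv$ would define a 3-cyclic partition.
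\end{proof}

By the lemma, $B-\theta I$ is injective on the hyperplane $\by^*\bw=0$. The following constant is therefore finite.

\begin{definition}[Conditioning Constant]
Let $\kappa=\kappa(G)$ be the least number such that $\|\bw\|\le\kappa\|(B-\theta I)\bw\|$ whenever $\by^*\bw=0$.
\end{definition}

Since $\|B-\theta I\|\le2$, we have $\kappa\ge1/2$. Taking $\bw=\bv-(\by^*\bv)\bx$ gives
\begin{equation}\label{eq:kappa}
\|\bv-(\by^*\bv)\bx\|\le\kappa\|(B-\theta I)\bv\|\qquad\text{for every }\bv .
\end{equation}

\section{The fuzzy 3-cyclic case}\label{sec:fuzzy}

We now add the noise. The next lemma is the row-sum computation of \cite{KS}. In our norm it is exactly the estimate required.

\begin{lemma}\label{lem:M}
$\|M\|\le2\eta$.
\end{lemma}

\begin{proof}
We have $M_{ij}=(\hat a_{ij}-a_{ij})/\hat d_i-\eta_ib_{ij}$. This is a difference of two nonnegative terms, each of which sums over $j$ to $\eta_i$.
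\end{proof}

\begin{theorem}\label{thm:main}
Let $\eta>0$, and let $\lambda_o$ be an eigenvalue of $\hat B$ nearest to $\theta$. Then
\begin{equation}\label{eq:main}
|\lambda_o-\theta|<2\eta+(20\kappa\eta)^2 .
\end{equation}
If $15\kappa\eta<1$, then $|\lambda_o-\theta|<2\eta+15\kappa\eta^2$, and every eigenvector for $\lambda_o$ has a multiple $\bv$ with $\|\bv\|=1$ and $\|\bv-\bx\|<10\kappa\eta$.
\end{theorem}

\begin{proof}
Let $0\le t\le1$ and let $(\lambda,\bv)$ be any eigenpair of $B+tM$. Put $\delta=|\lambda-\theta|$, and scale $\bv$ so that $\|\bv\|=1$ and $a=\by^*\bv\in[0,1]$. The eigenvalue equation reads
\[
(B-\theta I)\bv=(\lambda-\theta)\bv-tM\bv .
\]
Multiplying by $\by^*$ annihilates the left side, so $\delta a\le\|\by\|_1\|M\|\le2\eta$. Substituting the same equation in (\ref{eq:kappa}) gives
\begin{equation}\label{eq:vec}
1-a\le\|\bv-a\bx\|\le\kappa(\delta+2\eta).
\end{equation}
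Since $\delta=\delta a+\delta(1-a)$, it follows that
\begin{equation}\label{eq:key}
\delta\le2\eta+\kappa\delta(\delta+2\eta).
\end{equation}

Suppose $15\kappa\eta<1$. Then (\ref{eq:key}) is false for $\delta=3\eta$. The distance from $\theta$ to $\sigma(B+tM)$ is thus a continuous function of $t$ that starts at $0$ and never equals $3\eta$. Hence $|\lambda_o-\theta|<3\eta$. For $t=1$ and $\lambda=\lambda_o$, inequality (\ref{eq:key}) now gives $\delta<2\eta+15\kappa\eta^2$, which implies (\ref{eq:main}) because $\kappa\ge1/2$. Inequality (\ref{eq:vec}) gives $\|\bv-\bx\|\le\|\bv-a\bx\|+(1-a)<10\kappa\eta$.

If instead $15\kappa\eta\ge1$, then (\ref{eq:main}) holds because $1\in\sigma(\hat B)$ and $|1-\theta|=\sqrt3<(20/15)^2$.
\end{proof}

As $\sqrt[4]{C}\ge1$, the bound (\ref{eq:main}) implies (\ref{eq:KS}) for every $\eta>0$, with implied constant $100\kappa^2$. When $\eta=0$, the number $\theta$ is itself an eigenvalue.

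The theorem also describes the embedding $j\mapsto(\mathrm{Re}\,v_j,\mathrm{Im}\,v_j)$. The four points $0,1,\theta,\theta^2$ are at distance at least $1$ from one another. So if $20\kappa\eta\le1$, rounding each $v_j$ to the nearest of them recovers $G_o$, $V_0$, $V_1$ and $V_2$ without error.

For completeness we derive the embedding bound of \cite[Theorem 5.2]{KS} in its original form. There $\epsilon$ bounds $|\lambda_o-\theta|$, $d$ is the largest degree in the cyclic region, and $k$ is the graph distance from a vertex with the largest entry. That argument treats $1-\epsilon$ and $\gamma$ below as ratios of lengths, so it presupposes the conditions on them that we state explicitly.

\begin{theorem}\label{thm:radius}
Let $0\le\epsilon<1$, let $d\ge2$ and $k\ge0$ be integers, and suppose that
\[
\gamma=1-\epsilon\,\frac{d+(1-\epsilon)^{-1}}{d-1}\ge0 .
\]
If $\bv$ is an eigenvector for $\lambda_o$ with $\|\bv\|=1$, then each $v_j$ lies within $r$ of one of $1,\theta,\theta^2$, where
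\[
r^2=1+\gamma^{2k}-2\gamma^k\,\frac{0.0199-1.98\,d(1-\epsilon)}{2d(1-\epsilon)} .
\]
\end{theorem}

\begin{proof}
The condition $\gamma\ge0$ is equivalent to $d(1-\epsilon)^2\ge1$. The last fraction is therefore negative, and $r\ge1$. A point of modulus $\rho\le1$ makes an angle of at most $\pi/3$ with some cube root of unity, so its squared distance from that root is at most $\rho^2-\rho+1\le1$.
\end{proof}

This proof uses only $\|\bv\|=1$. The separation of the classes comes from the radius $10\kappa\eta$ in Theorem \ref{thm:main}, which tends to zero with the noise.

\section{Examples}\label{sec:ex}

Here we show that $\kappa$ can stay bounded on arbitrarily large graphs, and that some dependence on $G$ is unavoidable.

\subsection{Complete Blocks}

\begin{example}
Let $G_c$ contain all edges from $V_l$ to $V_{l+1}$, with classes of any sizes, and let $G_o$ be the complete loopless digraph on $s\ge4$ vertices. Then $\kappa\le3$.
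\end{example}

To see this, put $T=\bar\theta B$ and $S=(T+T^2+T^3)/3$, and let $\by^*\bw=0$. On $G_c$, each step of the walk averages over the next class, so $S\bw=(\by^*\bw)\bx=0$ there. On $G_o$ we have $B^k=\Pi+(1-s)^{-k}(I-\Pi)$, where $\Pi$ has all entries $1/s$. The multiples of $\Pi$ cancel in $S$, which leaves $\|S\bw\|\le\frac23(\frac13+\frac19+\frac1{27})\|\bw\|\le\frac13\|\bw\|$. Telescoping gives $\|\bw-T^k\bw\|\le k\|(B-\theta I)\bw\|$. Hence
\[
\tfrac23\|\bw\|\le\|\bw-S\bw\|\le2\|(B-\theta I)\bw\| .
\]
For these graphs, any noise with $0<\eta\le1/60$ gives $|\lambda_o-\theta|<3\eta$ and exact recovery of the classes.

\subsection{Dependence on the Graph}

Mehta and Schulman \cite{MS} showed that the eigenvalues of a nonreversible chain can fail to reveal a bottleneck. The next result shows that they can likewise fail to reveal a highly cyclic region.

\begin{theorem}\label{thm:counter}
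For every integer $m\ge1$ there are simple unweighted digraphs $G$ and $\hat G$ as in Section \ref{sec:def}, with $C=m+5$ and $\eta=1/(m+1)$, such that $|\lambda-\theta|>1/2$ for all $\lambda\in\sigma(\hat B)$. All noise edges run between $G_c$ and $G_o$.
\end{theorem}

Here $\sqrt[4]{C}\,\eta\to0$ as $m\to\infty$. So (\ref{eq:KS}) would be false with an absolute implied constant.

\begin{proof}
\emph{A polynomial.} Put $\eta=1/(m+1)$, fix $1<R<(1-\eta)^{-1/3}$, and let
\[
f(z)=(1-qz)(1+z+z^2)+\eta z^3 .
\]
For $q=1$ this is $1-(1-\eta)z^3$, which has no zero in $|z|\le R$. Fix a rational $q<1$ so close to $1$ that $f$ still has no zero there, and that $q>1-\eta$ and $qR>1$.

Let $h$ be a Taylor polynomial of $\log f$ at $0$ of high degree, and let $p$ be a Taylor polynomial of $e^h$ of much higher degree. Both have rational coefficients, and $e^h$ is entire and has no zeros. For any $\tau>0$ we can therefore arrange that $p$ has no zero in $|z|\le4$, that $p\equiv f\pmod{z^4}$, and that $|p-f|\le\tau$ on $|z|\le R$.

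Write $p(z)/(1-qz)=\sum_k g_kz^k$. Then $g_0=g_1=g_2=1$ and $g_3=\eta$. Cauchy's estimates for $p-f$ give
\[
|g_k-\eta q^{k-3}|\le\tau q^k\sum_{j\ge0}(qR)^{-j}\qquad(k\ge3).
\]
For small $\tau$, the ratios $s_k=g_{k+1}/g_k$ thus lie in $(1-\eta,1)$ for all $k\ge3$. Also $s_0=s_1=1$, $s_2=\eta$, and $s_k=q$ for $k\ge N:=\max(4,\deg p)$.

\emph{A renewal chain.} On $\{0,\dots,N\}$, move from $k$ to $k^+=\min(k+1,N)$ with probability $s_k$, and to $0$ otherwise. Let $\bu$ be a left eigenvector with eigenvalue $1/z\ne1$. Then $\sum_ku_k=0$. The eigenvalue equations give $u_k=g_kz^ku_0$ for $k<N$ and $(1-qz)u_N=g_Nz^Nu_0$. In particular $u_0\neq0$, and
\[
0=(1-qz)\sum_k u_k=u_0\Big[(1-qz)\sum_{k<N}g_kz^k+g_Nz^N\Big]=u_0\,p(z).
\]
So every eigenvalue other than $1$ has modulus less than $1/4$.

\emph{A weighted digraph.} We split each step in two, using noise edges of weight $1$. Take the path $0\to0'\to1\to1'\to2\to2'$ with unit weights, an edge $2'\to0$ of weight $m$, and a noise edge $2'\to3$. For each $3\le k\le N$, add:
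\begin{itemize}
\item edges $k\to k'$ and $k\to k''$, with positive integer weights chosen so that the first has probability $(1-s_k)/\eta$;
\item edges $k'\to k^+$ and $k''\to k^+$ of weight $m$, and a noise edge $k'\to0$.
\end{itemize}
The graph is bipartite, and two steps from an unprimed vertex make one step of the renewal chain. Its transition matrix therefore has only the eigenvalues $\pm1$ and eigenvalues of modulus less than $1/2$. All of these are farther than $1/2$ from $\theta$. By continuity, this remains true if we add an ordinary edge $N''\to3$ of weight $1$ and raise the weight of $N''\to N$ to a large enough integer.

Without its noise edges, the graph now has two strongly connected components and no edges between them. One is a 6-cycle, which is 3-cyclic. The other contains the 2-cycle $N\to N'\to N$, so it is not 3-cyclic. The largest noise fraction is $1/(m+1)$.

\emph{Removing the weights.} We use a form of state splitting \cite{LM}. Replace each vertex $j$ by as many copies as the largest weight entering $j$. Replace each edge $i\to j$ of weight $w$ by edges from every copy of $i$ to the first $w$ copies of $j$. The new transition matrix factors as $QL$, where $Q$ indicates the original of each copy and $LQ$ is the old transition matrix. Hence the nonzero eigenvalues are unchanged.

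The new graph is simple and has the same noise fractions. Both components stay strongly connected, because the largest weight entering a vertex is always attained on an ordinary edge. The second component still contains a 2-cycle. In the first, vertex $0$ has $m$ copies and the other five vertices have one each, so $C=m+5$.
\end{proof}

\section{Conclusions and Further Work}\label{sec:conc}

In the maximum norm, the theorem of Klymko and Sanders reduces to inequality (\ref{eq:key}) and the continuity of eigenvalues. The same few lines give an explicit remainder and an entrywise bound on the eigenvector. The cycle length plays almost no part. For $\ell$-cyclic structure one takes $\theta=e^{2\pi\iota/\ell}$, and Theorem \ref{thm:main} holds with the same proof once $20$ is replaced by $22$ to allow for $|1-\theta|\le2$.

It would be useful to estimate $\kappa$ for sparse stochastic block models. It would also be interesting to know how small the graphs of Theorem \ref{thm:counter} can be, since our construction makes no attempt to control the size of $G_o$.

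\end{document}
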